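# Smooth and gridded backfitting in varying coefficient quantile regression: a uniform Bahadur expansion for all polynomial bandwidths

Claude

*Autonomous unpublished manuscript*

**Summary** We consider two kernel methods for varying coefficient quantile models with several smoothing variables: smooth backfitting, and ordinary backfitting computed on a grid. Both are normalized after each cycle. For i.i.d. data with bounded covariates and bounded, suitably regular design and error densities, we prove a Bahadur expansion in the supremum norm for every bandwidth $h\to0$ with $nh\ge n^\gamma$, where $\gamma>0$ is arbitrary. The coefficient functions need only be continuous. If they are Lipschitz, the remainder is of order at most $(\log n/(nh))^{3/4}+(\log n/n)^{1/2}$. The expansion holds simultaneously for all starting values in a bounded set and all iterates after $C\log n$ cycles. It gives asymptotic normality for Hölder coefficient functions of any positive order.

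**Keywords:** Backfitting, Bahadur representation, Kernel smoothing, Quantile regression, Smooth backfitting, Undersmoothing, Varying coefficient models.

## 1. INTRODUCTION

In the varying coefficient models of Hastie and Tibshirani (1993), regression coefficients are unknown functions of covariates. When all coefficients share one smoothing variable, the quantile version can be fitted directly; see Honda (2004) and Kim (2007). With several smoothing variables the local problems are coupled. Two standard ways of solving them are the ordinary backfitting (BF) of Buja et al. (1989) and the smooth backfitting (SBF) of Mammen et al. (1999).

The closest earlier work is Lee et al. (2014), which extends the additive theory of Lee et al. (2010). Their Theorem 3.1 gives pointwise asymptotic normality of BF and SBF for twice differentiable coefficients and bandwidths of order $n^{-1/5}$. It requires a pilot estimator that is nearly rate-optimal and nearly smooth, and the iteration must stop after a suitably chosen multiple of $\log n$ cycles. They conjectured that the pilot can be less accurate and that stopping is unnecessary. The two-stage estimator of Horowitz and Lee (2005) for additive models also assumes at least two derivatives.

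More is known when the local problems are not coupled. Kong et al. (2010) and Guerre and Sabbah (2012) obtained uniform Bahadur representations for local polynomial estimators, with the exponent $3/4$ of Kiefer (1967). For series estimators with $J$ terms, Belloni et al. (2019) require $J^4/n\to0$, up to logarithms. For local bases, Cattaneo et al. (2025) reduced the requirement to $J/n\to0$ when the problem splits into separate cells, and to $J^2/n\to0$ when it does not. As $J$ corresponds to $1/h$, the condition for coupled problems corresponds to $nh^2\to\infty$.

In this paper, we show that backfitting admits a uniform expansion with exponent $3/4$ for all bandwidths $h=n^{-a}$, $0<a<1$, when the coefficients are Lipschitz. For merely continuous coefficients, the remainder has an additional term involving their modulus of continuity. We assume bounded covariates and the regularity conditions of Section 3. No pilot estimator, upper limit on the number of cycles or compact parameter set is needed. The results cover SBF and a version of BF computed on a grid, both normalized after each cycle. They do not cover BF without a grid.

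The difficulty with small bandwidths is the following. When $nh^2\to0$, the observations in a window of one smoothing variable mostly fall into different windows of the others. The other components can then adapt to these observations one by one, and stochastic equicontinuity in the supremum norm cannot be expected. We prove it instead in an equivalent norm, a discretized weak-$L_q$ norm with $q$ a small multiple of $\log n$. To handle irregular iterates, we write the SBF integral as an average over shifted lattices. To remove the dependence of the leading term on the data, we condition on the observations that are not near the quantile.

Several other ingredients are known. The contraction property of linear backfitting follows Mammen et al. (1999). Localization by convexity is as in Pollard (1991), and bracketing and peeling are as in van de Geer (2000). The descent estimate is of the type used by Beck and Tetruashvili (2013). Counting over small sets is in the spirit of discrepancy bounds for sparse random graphs (Friedman et al., 1989). Lee et al. (2010) used discretizations of the SBF integral as a computational device.

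We work with the flexible model of Lee et al. (2012, 2014). Write $X=(X^\circ,Z)$, where $Z=(Z_1,\ldots,Z_p)\in[0,1]^p$ collects the smoothing variables. Let $T_j$ be the $d_j$-vector of covariates whose coefficients are functions of $Z_j$. It may contain the constant 1, discrete variables and other smoothing variables. For a tuple $g=(g_1,\ldots,g_p)$ of Borel functions $g_j:[0,1]\to\mathbb R^{d_j}$, put $m_g(X)=\sum_jT_j^\top g_j(Z_j)$. For fixed $\alpha\in(0,1)$, the model is

$$
Y=m_f(X)+\varepsilon,\qquad P(\varepsilon\le0\mid X)=\alpha. \tag{1.1}
$$

We observe $n$ independent copies $(X^i,Y^i)$ of $(X,Y)$. The additive model is the case $T_j\equiv1$.

Section 2 defines the algorithms and Section 3 states the results. The proofs are in the Appendix.

## 2. BACKFITTING METHODS

Put $|g(u)|=\max_j|g_j(u)|$, and let $\|g\|_1$, $\|g\|_2$ and $\|g\|_\infty$ be the $L_1$, $L_2$ and supremum norms of this function.

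The tuple $f$ is determined only up to the space $\mathcal N$ of continuous tuples $\nu$ with $m_\nu(X)=0$ almost surely. This space is finite-dimensional by Lemma A.1. Fix constraints

$$
\sum_{j=1}^p\int\varphi_{lj}(u)^\top g_j(u)\,du=0,\qquad 1\le l\le\dim\mathcal N, \tag{2.1}
$$

with continuous $\varphi_{lj}$, that no non-zero element of $\mathcal N$ satisfies. Let $\Pi g$ be the unique element of $g+\mathcal N$ satisfying (2.1). We identify $f$ by $\Pi f=f$. Any parametric part of the model is included in $f$.

Let $K$ be a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$. Define

$$
K_h(u,z)=\frac{K((u-z)/h)}{\int_0^1K((t-z)/h)\,dt},\qquad \tau_\alpha(y)=y\{\alpha-\mathbf 1(y<0)\}.
$$

A cycle of SBF updates the current tuple $g$ for $j=1,\ldots,p$ in turn. It replaces $g_j(u)$ by a minimizer over $\theta\in\mathbb R^{d_j}$ of

$$
\sum_{i=1}^nK_{h_j}(u,Z_j^i)\int\tau_\alpha\Big(Y^i-T_j^{i\top}\theta-\sum_{\ell\ne j}T_\ell^{i\top}g_\ell(v_\ell)\Big)\prod_{\ell\ne j}K_{h_\ell}(v_\ell,Z_\ell^i)\,dv_\ell . \tag{2.2}
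$$

At the end of the cycle, $g$ is replaced by $\Pi_ng$, where $\Pi_n=\Pi$.

For gridded BF, divide $[0,1]$ into bins of length $\Delta$, and let $[u]$ be the midpoint of the bin containing $u$. The starting tuple and all updates are constant on bins. The criterion is

$$
\sum_{i=1}^nK_{h_j}([u],Z_j^i)\,\tau_\alpha\Big(Y^i-T_j^{i\top}\theta-\sum_{\ell\ne j}T_\ell^{i\top}g_\ell(Z_\ell^i)\Big), \tag{2.3}
$$

and the normalization is $\Pi_ng(u)=g(u)+(\Pi g-g)([u])$. From now on, BF means this algorithm.

A *run* is a sequence $\hat f^{[0]},\hat f^{[1]},\ldots$ produced by successive cycles. Ties between minimizers may be broken in any way that gives Borel functions. The starting tuple may depend on the data.

The *population cycle* is obtained by replacing the sums in (2.2) and (2.3) by expectations, after subtracting $\tau_\alpha(\varepsilon)$ from the loss. By Lemma A.2, for large $n$ it has a unique fixed point $\bar f$ in a fixed neighbourhood of $f$. The non-random tuple $\bar f-f$ is the smoothing bias.

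## 3. ASYMPTOTIC THEORY

Let $F(\cdot|x)$ and $q(\cdot|x)$ be the conditional distribution function and density of $\varepsilon$. Let $p_j$ and $p_{j\ell}$ be the densities of $Z_j$ and $(Z_j,Z_\ell)$. Put

$$
\begin{aligned}
W_j^s(u)&=E[T_jT_j^\top\mid Z_j=u]\,p_j(u),\\
W_j(u)&=E[q(0|X)T_jT_j^\top\mid Z_j=u]\,p_j(u),\\
W_{j\ell}(u,v)&=E[q(0|X)T_jT_\ell^\top\mid Z_j=u,Z_\ell=v]\,p_{j\ell}(u,v).
\end{aligned}
$$

We make the following assumptions.

**Assumption 3.1.** The vector $X$ is bounded. It has a bounded density $p_X$ with respect to the product of the law $P^\circ$ of $X^\circ$ and Lebesgue measure on $[0,1]^p$. The functions $z\mapsto p_X(x^\circ,z)$ are equicontinuous. Each $W_j^s(u)$, $u\in[0,1]$, is positive definite.

**Assumption 3.2.** The density $q(y|x)$ is bounded, $q(0|x)$ is bounded away from zero, and $|q(y|x)-q(0|x)|\le C|y|$. The functions $z\mapsto F(y|x^\circ,z)$, indexed by $(y,x^\circ)$, are equicontinuous.

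**Assumption 3.3.** The functions $f_j$ are continuous. The functions $W_j$ and $W_{j\ell}$ are Lipschitz.

The errors need no moments, and their density may vanish away from zero. Boundedness of $X$ and the conditions on the error distribution away from zero are not among the listed assumptions of Lee et al. (2014). We use the latter conditions to handle distant starting values.

**Assumption 3.4.** For some $h\to0$ and $\gamma>0$, we have $h_j/h\to c_j\in(0,\infty)$ and $nh\ge n^\gamma$. For BF, in addition,
$$
n^{\gamma/4}\min\{n^{-1/2},\,h(nh)^{-1/4}\}\le\Delta\le h .
$$

Write $K_j(u,z)=K_{h_j}(u,z)$ for SBF and $K_j(u,z)=K_{h_j}([u],z)$ for BF. Let $\kappa_j(u)=\int_0^1K_j(u,z)\,dz$, and define

$$
S_j(u)=\frac1n\sum_{i=1}^nK_j(u,Z_j^i)T_j^i\{\mathbf 1(\varepsilon^i\le0)-\alpha\},\qquad
\hat f_j^A(u)=-\{\kappa_j(u)W_j(u)\}^{-1}S_j(u).
$$

Thus $\hat f_j^A$ is the usual leading stochastic term of the kernel estimator that knows all other components. Finally, put

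$$
s_n=\Big(\frac{\log n}{nh}\Big)^{1/2},\quad \omega_n=\sup_{|u-v|\le h}|f(u)-f(v)|,\quad b_n=s_n+h+\omega_n,\quad \delta_n=s_nb_n^{1/2}.
$$

**Theorem 3.1.** *Let Assumptions 3.1–3.4 hold, and consider SBF or gridded BF. Then $\|\bar f-f\|_\infty=O(\omega_n)$. For every $B_0<\infty$ there is a constant $C$ such that, with probability tending to one, every run with $\|\hat f^{[0]}\|_\infty\le B_0$ satisfies*

$$
\sup_{k\ge C\log n}\big\|\hat f^{[k]}-\bar f-\hat f^A\big\|_\infty\le C\delta_n . \tag{3.1}
$$

*On the same event, all minimizers needed in these runs exist. If $f$ is Lipschitz, then*

$$
\delta_n=O\Big(\Big(\frac{\log n}{nh}\Big)^{3/4}+\Big(\frac{\log n}{n}\Big)^{1/2}\Big).
$$

The supremum norm in (3.1) includes the boundary. Let $\hat f$ denote an iterate of such a run with a possibly data-dependent index $k\ge C\log n$, or a pointwise limit of a subsequence of its iterates.

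**Corollary 3.1.** *Under Assumptions 3.1–3.4, the following hold.*

*(a) $\|\hat f-f\|_\infty=O_p(s_n+\omega_n)$.*

*(b) If $(h+\omega_n)\log n\to0$ and $z\in(0,1)^p$, then the vectors $(nh)^{1/2}\{\hat f_j(z_j)-\bar f_j(z_j)\}$, $1\le j\le p$, converge jointly to independent centred normal vectors with covariance matrices*

$$
\Sigma_j(z_j)=\frac{\alpha(1-\alpha)}{c_j}\int K^2(t)\,dt\;W_j(z_j)^{-1}W_j^s(z_j)W_j(z_j)^{-1}.
$$

*(c) Suppose that $f$ is Hölder continuous of order $r\in(0,1]$. For $h=(\log n/n)^{1/(2r+1)}$, the rate in (a) is $(\log n/n)^{r/(2r+1)}$. If $nh^{2r+1}\to0$, the conclusion of (b) holds with $f$ in place of $\bar f$.*

For $r\le1/2$, the undersmoothing in (c) forces $nh^2\to0$. It is therefore outside the range of results that require $nh^2\to\infty$.

For smooth coefficients the bias can be made explicit.

**Assumption 3.5.** The $f_j$ are twice continuously differentiable, and the $W_j$ and $W_{j\ell}$ are continuously differentiable. Uniformly in $x$, $q(y|x)=q(0|x)+\dot q(x)y+o(y)$ as $y\to0$, where the functions $z\mapsto\dot q(x^\circ,z)$ are equicontinuous. The $\varphi_{lj}$ vanish at 0 and 1. For BF, $\Delta=o(h^2)$.

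For $h=n^{-1/5}$, a mesh of order $n^{-9/20}$ satisfies both Assumptions 3.4 and 3.5. Put $\mu_2=\int t^2K(t)\,dt$, $\beta_j^0=\mu_2c_j^2f_j''/2$ and $K^*(x,y)=K(x-y)/\int_0^\infty K(t-y)\,dt$. Define

$$
H_{j\ell}(u)=E[\dot q(X)T_j\{T_\ell^\top f_\ell'(Z_\ell)\}^2\mid Z_j=u]\,p_j(u),\qquad
\mu_*=\int_0^2\frac{\int_0^\infty(y-x)K^*(x,y)\,dy}{\int_0^\infty K^*(x,y)\,dy}\,dx .
$$

Let $G_j=\mu_2c_j^2(W_j'f_j'-H_{jj}/2)+\sum_{\ell\ne j}G_{j\ell}$, where

$$
G_{j\ell}(u)=\begin{cases}
\mu_2c_\ell^2\big\{\int\partial_vW_{j\ell}(u,v)f_\ell'(v)\,dv-H_{j\ell}(u)/2\big\}&\text{for SBF},\\[4pt]
-\int W_{j\ell}(u,v)\beta_\ell^0(v)\,dv-\mu_*c_\ell^2\{W_{j\ell}(u,0)f_\ell'(0)-W_{j\ell}(u,1)f_\ell'(1)\}&\text{for BF}.
\end{cases}
$$

**Theorem 3.2.** *Under Assumptions 3.1–3.5, there is a unique pair of a continuous tuple $\beta^*$ and an element $\nu\in\mathcal N$ such that $\beta=\beta^*+\beta^0$ satisfies (2.1) and*

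$$
W_j(\beta_j^*+\nu_j)+\sum_{\ell\ne j}\int W_{j\ell}(\cdot,v)\{\beta_\ell^*(v)+\mathbf 1(\ell<j)\nu_\ell(v)\}\,dv=G_j,\qquad1\le j\le p. \tag{3.2}
$$

*Moreover, $h^{-2}(\bar f-f)\to\beta$ pointwise on $(0,1)$. In particular, for $h=n^{-1/5}$ and $z\in(0,1)^p$, the vectors $n^{2/5}\{\hat f_j(z_j)-f_j(z_j)\}$ converge jointly to independent $N(\beta_j(z_j),\Sigma_j(z_j))$ vectors.*

The variance agrees with that of Lee et al. (2014). Their bias equations are obtained from (3.2) by deleting the terms with $H_{j\ell}$, $\mu_*$ and $\nu$. The terms $H_{j\ell}$ come from the curvature of $F$ and vanish if $\dot q=0$; compare Jones and Hall (1990) for the univariate case. The term with $\mu_*$ appears because our kernel has a non-zero first moment at the boundary. The element $\nu$ is the limit of the rescaled amount removed by normalization in each cycle. Without it, (3.2) is solvable only when $(G_j)$ is orthogonal to $\mathcal N$.

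Theorem 3.1 confines all late iterates to a ball of radius $C\delta_n$. It does not assert that they converge for fixed $n$. We also leave open the case where $nh$ grows more slowly than every power of $n$.

## APPENDIX: PROOFS OF RESULTS

Throughout, $n$ is sufficiently large, $c$ and $C$ are positive constants that may change, and "w.h.p." means with probability tending to one. We write $\mathbb P_n$ and $P$ for the empirical and true laws of $(X,Y)$.

The two algorithms are treated together. For SBF, put $\Delta=h$ and $L_j=K_{h_j}$. For BF, put $L_j(v,z)=\Delta^{-1}\mathbf 1([v]=[z])$, so that integration against $L_j$ leaves functions that are constant on bins unchanged. In both cases,

$$
K_j(u,z)\le Ch^{-1}\mathbf 1(|u-z|\le Ch),\quad L_j(v,z)\le C\Delta^{-1}\mathbf 1(|v-z|\le C\Delta),\quad\int L_j(v,z)\,dv=1 .
$$

Also $1/2\le\kappa_j\le2$, and both $\kappa_j(u)$ and $\int L_j(u,z)\,dz$ equal one on $[Ch,1-Ch]$. The map $\Pi_n$ is linear, with

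$$
\Pi_nf=f,\qquad \|\Pi_ne-e\|_\infty\le C\|e\|_1,\qquad \|\Pi_ne-\Pi e\|_\infty\le o(1)\|e\|_1 .
$$

Let $R_j(\theta,g,v)=T_j^\top\theta+\sum_{\ell\ne j}T_\ell^\top g_\ell(v_\ell)-m_f(X)$, and define

$$
\psi_j(u,\theta;g)=K_j(u,Z_j)T_j\int\{\mathbf 1(\varepsilon\le R_j(\theta,g,v))-\alpha\}\prod_{\ell\ne j}L_\ell(v_\ell,Z_\ell)\,dv_\ell .
$$

Put $\hat\Psi_j=\mathbb P_n\psi_j$, $\Psi_j=P\psi_j$, $D_j=\hat\Psi_j-\Psi_j$ and

$$
\Psi_j^0(u,\theta;g)=p_j(u)E[T_j\{F(R_j(\theta,g,Z)|X)-\alpha\}\mid Z_j=u].
$$

There is a constant $C_R$ such that $|R_j|\le C_R(b+\omega_n)$ on the support of the kernels whenever $|\theta-f_j(u)|\le b$ and $\|g-f\|_\infty\le b$. For a given $b$, put

$$
\Gamma_j(u;g,\tilde g)=\sup_{|\theta-f_j(u)|\le b}|D_j(u,\theta;g)-D_j(u,\theta;\tilde g)| .
$$

The vector $n\hat\Psi_j(u,\theta;g)$ is a subgradient of the criterion (2.2) or (2.3). We use the following *localization principle*. Suppose that a convex function has subgradients $\Phi(\theta)$ with $(\theta-\theta_0)^\top\Phi(\theta)>0$ for all $|\theta-\theta_0|=t$. Then it increases strictly along each ray beyond this sphere. Hence it has minimizers, and all of them are within $t$ of $\theta_0$.

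The linearized update is

$$
A_je(u)=-W_j(u)^{-1}\sum_{\ell\ne j}\int W_{j\ell}(u,v)e_\ell(v)\,dv .
$$

Let $Q_je$ be the tuple $e$ with its $j$th component replaced by $A_je$, and put $\mathcal T=\Pi Q_p\cdots Q_1$. Bernstein's inequality on a grid of polynomial size shows that, w.h.p.,

$$
\begin{gathered}
\sup_u\mathbb P_nK_j(u,Z_j)\le C,\qquad\|S_j\|_\infty+\|\hat f^A\|_\infty\le Cs_n,\\
\|A_j\hat f^A\|_\infty+\|\Pi_n\hat f^A-\hat f^A\|_\infty\le C(\log n/n)^{1/2}\le C\delta_n .
\end{gathered}\tag{A.1}
$$

For the second line, note that the integral of $\hat f^A$ against a fixed bounded function is an average of bounded centred variables, and that $W_{j\ell}$ is Lipschitz.

Finally, divide $[0,1]$ into $M=\lceil1/h\rceil$ cells $J_1,\ldots,J_M$ of equal length. For $\lambda>0$ and a function or tuple $e$, define

$$
\|e\|_{(\lambda)}=\max_{\emptyset\ne\mathcal S\subset\{1,\ldots,M\}}\Big(\frac{|\mathcal S|}{M}\Big)^{\lambda/\log n}\frac1{|\mathcal S|}\sum_{a\in\mathcal S}\sup_{u\in J_a}|e(u)| .
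$$

This is a norm, and it is monotone in $|e|$. Taking $\mathcal S$ to be the full set or a singleton, and using $M\le n$, we obtain

$$
\|e\|_1\le\|e\|_{(\lambda)}\le\|e\|_\infty\le\exp(\lambda)\|e\|_{(\lambda)} . \tag{A.2}
$$

**Proof of Theorem 3.1:** The bound on $\bar f-f$ is part of Lemma A.2. We prove (3.1) in three steps, using Lemmas A.1–A.4 below.

*Step 1: entering a neighbourhood of $f$.* We show that for every $t_0\in(0,1)$ there is a fixed $k_0$ such that, w.h.p., all runs in the theorem satisfy

$$
\|\hat f^{[k_0]}-f\|_\infty\le t_0 . \tag{A.3}
$$

If $\Phi$ is non-decreasing with values in $[-\alpha,1-\alpha]$, then for real $y,w$ and $t>1$,

$$
y\Phi(ty+w)\ge y\Phi(y)-|w|/(t-1). \tag{A.4}
$$

When $(t-1)|y|\ge|w|$, this follows from monotonicity. Otherwise $y\{\Phi(ty+w)-\Phi(y)\}\ge-|y|>-|w|/(t-1)$.

Let $o$ be a unit vector. Assumption 3.2 gives $y\{F(ty|x)-\alpha\}\ge c(t\wedge1)y^2$ for bounded $y$ and $t>0$. With $y=o^\top T_j$, this yields $o^\top\Psi_j^0(u,f_j(u)+to;f)\ge c(t\wedge1)$. Replacing the last argument $f$ by $g$ changes $\Psi_j^0$ by at most $C\|g-f\|_1$. Using this for $t\le2$, and (A.4) for $t>2$, we get

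$$
o^\top\Psi_j^0(u,f_j(u)+to;g)\ge c(t\wedge1)\qquad\text{if }t\ge C\|g-f\|_1 . \tag{A.5}
$$

Applied to the indicators in $\psi_j$, (A.4) also gives, w.h.p.,

$$
o^\top\hat\Psi_j(u,f_j(u)+to;g)\ge o^\top\hat\Psi_j(u,f_j(u)+o;f)-C\|g-f\|_\infty/(t-1).
$$

By (A.1), (A.5) and Lemmas A.2(a) and A.3(a), the first term on the right is at least $c$, uniformly in $u$ and $o$, w.h.p. By localization, updates exist for every bounded input $g$, and every update $g_j'$ satisfies $\|g_j'-f_j\|_\infty\le C(1+\|g-f\|_\infty)$.

Fix $k_0$. All tuples in the first $k_0$ cycles then satisfy $\|g-f\|_\infty\le b-1$ for a constant $b=b(B_0,k_0)$. We use setting (I) of Lemma A.3 with this $b$. For the rest of this step, $o_p(1)$ terms are uniform over runs for fixed $k_0$, while $c$ and $C$ do not depend on $k_0$.

Since $g_j'(u)$ is a minimizer, $o^\top\hat\Psi_j(u,g_j'(u)+to;g)\ge0$ for all $t>0$ and all unit vectors $o$. Letting $t\downarrow0$ and using continuity of $\Psi_j$ in $\theta$, we obtain

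$$
|\Psi_j(u,g_j'(u);g)|\le\sup_{|\theta-f_j(u)|\le b}|D_j(u,\theta;g)|\le\Gamma_j(u;g,f)+o_p(1).
$$

The constant $\eta$ in Lemma A.3(b) is arbitrary. Thus (A.2) and Lemma A.2(a) imply

$$
\int|\Psi_j^0(u,g_j'(u);g)|\,du=o_p(1). \tag{A.6}
$$

By (A.5), at each $u$ either $|g_j'(u)-f_j(u)|\le C\|g-f\|_1$, or $|g_j'(u)-f_j(u)|\wedge1\le C|\Psi_j^0(u,g_j'(u);g)|$. Since the errors are bounded by $b$, it follows that $\|g_j'-f_j\|_2\le C\|g-f\|_1+o_p(1)$. Write $g^0=\hat f^{[k]}$, and let $g^j$ be the tuple after the $j$th update of the next cycle. Then

$$
\|g^j-f\|_1+\|g_j^j-f_j\|_2\le C\|\hat f^{[k]}-f\|_1+o_p(1),\qquad1\le j\le p. \tag{A.7}
$$

Consider the excess risk

$$
\mathcal L(g)=E\int_0^{m_{g-f}(X)}\{F(y|X)-\alpha\}\,dy,\qquad\mathcal L_k=\mathcal L(\hat f^{[k]}).
$$

It is invariant under $\Pi$, so $\mathcal L_{k+1}=\mathcal L(g^p)+o_p(1)$. We have $\mathcal L_0\le C$ and $\mathcal L(g)\ge cE(m_{g-f}^2\wedge|m_{g-f}|)$. Lemma A.1(a) therefore gives

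$$
\|\hat f^{[k]}-f\|_1\le C(\mathcal L_k+\mathcal L_k^{1/2})+o_p(1),\qquad k\ge1. \tag{A.8}
$$

Put $F^j=F(m_{g^j-f}(X)|X)-\alpha$. By (A.6), $E[F^jT_j^\top e_j(Z_j)]=o_p(1)$ uniformly over $\|e_j\|_\infty\le2b$. Here expectations are taken with the tuples held fixed. A convex function $\Lambda$ on $\mathbb R$ with $C$-Lipschitz derivative satisfies

$$
\Lambda(y)-\Lambda(y')-\Lambda'(y')(y-y')\ge\{\Lambda'(y)-\Lambda'(y')\}^2/(2C).
$$

Applying this inside the expectation to $\mathcal L(g^{j-1})-\mathcal L(g^j)$ and summing over $j$, we find

$$
\mathcal L_k-\mathcal L_{k+1}\ge c\sum_jE(F^j-F^{j-1})^2-o_p(1). \tag{A.9}
$$

In particular $\mathcal L_k\le C+o_p(1)$, so the left side of (A.7) is at most $C+o_p(1)$. By convexity, $\mathcal L(g^p)\le E[F^pm_{g^p-f}(X)]$. Hence

$$
\mathcal L_{k+1}\le\sum_jE[(F^p-F^j)T_j^\top(g_j^j-f_j)(Z_j)]+o_p(1).
$$

The Cauchy–Schwarz inequality and (A.9) give $\mathcal L_{k+1}^2\le C(\mathcal L_k-\mathcal L_{k+1})+o_p(1)$. As $\mathcal L_k$ is non-increasing up to $o_p(1)$, summation yields $k\mathcal L_k^2\le C+o_p(1)$. By (A.7) and (A.8), all tuples in cycle $k+1$ satisfy

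$$
\|g^j-f\|_1\le C(k+1)^{-1/4}+o_p(1). \tag{A.10}
$$

We now pass to the supremum norm. For $C\|g-f\|_1\le t\le1$, (A.5) gives, uniformly in $u$ and $o$,

$$
o^\top\hat\Psi_j(u,f_j(u)+to;g)\ge ct-\Gamma_j(u;g,f)-o_p(1).
$$

By localization,

$$
|g_j'(u)-f_j(u)|\wedge1\le C\{\|g-f\|_1+\Gamma_j(u;g,f)\}+o_p(1).
$$

Take $\eta\in(0,1)$ and $\lambda=\lambda(\eta)$ from Lemma A.3(b), and put $y_k=\||\hat f^{[k]}-f|\wedge1\|_{(\lambda)}$. Apply the last inequality to each of the $p$ updates. Normalization changes the result by at most $C\|g^p-f\|_1$ in the supremum norm. With (A.10), we obtain

$$
y_{k+1}\le C\eta y_k+C(k+1)^{-1/4}+o_p(1),
$$

where $C$ does not depend on $\eta$. Choose $\eta$ with $C\eta\le1/2$. Since $y_0\le1$, we get $y_{k_0}\le Ck_0^{-1/4}+o_p(1)$. The number $\lambda$ does not depend on $b$, and hence not on $k_0$. Thus (A.2) gives (A.3) for sufficiently large $k_0$.

*Step 2: a first rate.* Let $b_*$ and $C_*$ be the constants of Lemma A.4. Apply that lemma with $b=b_*$ and $\tilde g^j=f$ for all $j$. By (A.1) and Lemmas A.2(b) and A.3, its conditions (i)–(iii) hold w.h.p. with $\varsigma=Cb_n$. Step 1 with $t_0=b_*/(2C_*)$ supplies the starting condition. Consequently there is a deterministic $k_1=O(\log n)$ such that, w.h.p., all runs satisfy

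$$
\|\hat f^{[k_1]}-f\|_\infty\le Cb_n . \tag{A.11}
$$

*Step 3: the expansion.* We use setting (II) of Lemma A.3, with $b=Bb_n$ and $B$ to be chosen. Define

$$
\zeta_j(u)=-\{\kappa_j(u)W_j(u)\}^{-1}(\mathbb P_n-P)\big[K_j(u,Z_j)T_j\{\mathbf 1(\varepsilon\le0)-\alpha\}\mathbf 1(|\varepsilon|>2C_Rb)\big].
$$

This tuple is measurable with respect to the $\sigma$-field $\mathcal F$ of that setting. The summands of $\hat f_j^A(u)-\zeta_j(u)$ are centred, are bounded by $C/h$, and have variance at most $Cb/h$. Bernstein's inequality on a polynomial grid gives $\|\zeta-\hat f^A\|_\infty\le CB^{1/2}\delta_n$ w.h.p.

Let $\bar f^0=\bar f,\bar f^1,\ldots,\bar f^p$ be the tuples in the population cycle started at $\bar f$. Put $\tilde g^j=\bar f^j+\zeta$. Since $\delta_n=o(s_n)$, Lemma A.2(c) and (A.1) give $\|\tilde g^j-f\|_\infty\le Cb_n$ w.h.p., with $C$ independent of $B$. In view of (A.11), we can fix $B$ so that, w.h.p.,

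$$
\|\tilde g^j-f\|_\infty\le b/2,\qquad C_*\|\hat f^{[k_1]}-\tilde g^0\|_\infty\le b/2 .
$$

The following bounds hold uniformly, w.h.p. First, $\Pi_n\tilde g^p-\tilde g^0=\Pi_n\zeta-\zeta=O(\delta_n)$ by (A.1). Next, $\Psi_j(u,\bar f_j^j(u);\bar f^{j-1})=0$, so Lemma A.2(b) and (A.1) give

$$
\Psi_j(u,\tilde g_j^j(u);\tilde g^{j-1})=\kappa_j(u)W_j(u)\{\zeta_j(u)-A_j\zeta(u)\}+O(b_ns_n)=-S_j(u)+O(\delta_n).
$$

Finally, Lemma A.3(a) gives $D_j(u,\theta;\tilde g^{j-1})=S_j(u)+O(\delta_n)$ for $|\theta-f_j(u)|\le b$.

Together with Lemma A.3(b), these bounds show that Lemma A.4 applies with $\varsigma=C\delta_n=o(b)$. We conclude that

$$
\|\hat f^{[k_1+k]}-\bar f-\zeta\|_\infty\le C(\varrho_*^k+\delta_n)\qquad\text{for all }k\ge0 .
$$

Since $\delta_n\ge n^{-1/2}$, this proves (3.1). If $f$ is Lipschitz, then $\delta_n\le C(s_n^{3/2}+s_nh^{1/2})$, which is the last assertion. ∎

**Proof of Corollary 3.1:** Part (a) follows from Theorem 3.1 and (A.1). In (b), $(nh)^{1/2}\delta_n=(b_n\log n)^{1/2}\to0$, so it suffices to consider $(nh)^{1/2}\hat f_j^A(z_j)$. These are sums of independent centred vectors bounded by $C(nh)^{-1/2}$. Their covariance matrices tend to $\Sigma_j(z_j)$. Their cross-covariances are $O(h)$, because the $p_{j\ell}$ are bounded. Lindeberg's theorem gives (b). Part (c) follows from $\omega_n=O(h^r)$. ∎

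**Proof of Theorem 3.2:** Put $f_j^*(u)=\kappa_j(u)^{-1}\int K_j(u,z)f_j(z)\,dz$ and $a=f^*-f$. Then $\|a\|_\infty=O(h)$, and $h^{-2}a-\beta^0\to0$ uniformly on $[Ch,1-Ch]$. On the two boundary intervals, substitute $u=h_jx$ or $u=1-h_jx$ and expand $f_j$ to first order. For every continuous matrix function $w$, this gives

$$
h^{-2}\int wa_j\to\int w\beta_j^0+\mu_*c_j^2\{w(0)f_j'(0)-w(1)f_j'(1)\}. \tag{A.12}
$$

We claim that $h^{-2}\Psi_j(u,f_j^*(u);f^*)$ is uniformly bounded and tends to $-G_j(u)$ for $0<u<1$. Here $R_j=O(h)$ on the support of the kernels, so

$$
F(R_j|X)-\alpha=q(0|X)R_j+\dot q(X)R_j^2/2+o(h^2).
$$

By the definition of $f_j^*$, component $j$ contributes

$$
\int K_j(u,z)\{W_j(z)-W_j(u)\}\{f_j^*(u)-f_j(z)\}\,dz
$$

to the linear term. This is $O(h^2)$ uniformly, and equals $-\mu_2h_j^2W_j'(u)f_j'(u)+o(h^2)$ in the interior. Component $\ell\ne j$ contributes the integral against $K_j(u,z)\,dz$ of

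$$
\iint W_{j\ell}(z,z')L_\ell(v,z')\{f_\ell^*(v)-f_\ell(z')\}\,dz'\,dv .
$$

For SBF, the preceding calculation applies to the integral over $z'$. The expression then equals $-\mu_2h_\ell^2\int\partial_vW_{j\ell}(z,v)f_\ell'(v)\,dv+o(h^2)$. For BF, it equals $\int W_{j\ell}(z,v)a_\ell(v)\,dv$, and (A.12) applies uniformly in $z$.

The quadratic term is $O(h^2)$ uniformly. Values of $Z_\ell$, $\ell\ne j$, within $Ch$ of the boundary contribute $O(h^3)$. Elsewhere, for SBF,

$$
R_j=\sum_{\ell=1}^pT_\ell^\top f_\ell'(Z_\ell)(v_\ell-Z_\ell)+O(h^2)
$$

at interior $u$, with $v_j=u$. Cross-products integrate to zero by symmetry of $K$. The quadratic term is therefore $\mu_2\sum_\ell h_\ell^2H_{j\ell}(u)/2+o(h^2)$. For BF, only the summand $\ell=j$ occurs. This proves the claim.

Put $e^j=h^{-2}(\bar f^j-f^*)$. Lemma A.2(b), with $b=Ch$, gives

$$
e_j^j=A_je^{j-1}+G_{nj}+O\{h(\|e^{j-1}\|_\infty+\|e^j\|_\infty)\},
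$$

where $G_{nj}$ is uniformly bounded and tends to $W_j^{-1}G_j$ on $(0,1)$. Also $e^0=\Pi_ne^p+h^{-2}(\Pi_na-a)$. The last term tends uniformly to $\Pi\beta^0-\beta^0$, by (A.12) and because the $\varphi_{lj}$ vanish at the end points.

Composing these relations shows that $(\mathrm{id}-\mathcal T)e^0$ is a bounded, pointwise convergent sequence plus a uniform error $o(1+\|e^0\|_\infty)$. By Lemma A.1(b), $(\mathrm{id}-\mathcal T)^{-1}$ is the identity plus a bounded operator from $L_1$ to the continuous tuples. Hence $e^0$ is uniformly bounded. By dominated convergence, it tends on $(0,1)$ to the unique fixed point $\beta^*$ of the following affine map, whose linear part is $\mathcal T$: update $e_j\leftarrow A_je+W_j^{-1}G_j$ for $j=1,\ldots,p$, and then replace $e$ by $\Pi(e+\beta^0)-\beta^0$.

A tuple $\beta^*$ is fixed by this map exactly when $\beta^*+\beta^0$ satisfies (2.1) and the $p$ updates produce $\beta^*+\nu$ for some $\nu\in\mathcal N$. The second condition is (3.2). Since $h^{-2}(\bar f-f)=e^0+h^{-2}a$, the bias statement follows. Corollary 3.1(b) gives the normal limit. ∎

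In the remaining lemmas, Assumptions 3.1–3.4 are in force.

**Lemma A.1.** *(a) The space $\mathcal N$ is finite-dimensional, and $\|\Pi e\|_1\le CE|m_e(X)|$.*

*(b) There is $\varrho_1<1$ such that $\|\mathcal T^ke\|_\infty\le C\varrho_1^k\|e\|_1$ for $k\ge1$.*

*(c) There are constants $C_0$ and $\varrho<1$ with the following property. For every norm on bounded tuples with $\|\cdot\|_1\le\|\cdot\|\le\|\cdot\|_\infty$, there is a norm $N$ such that $\|e\|\le N(e)\le C_0\|e\|$ and $N(\mathcal Te)\le\varrho N(e)$.*

**Proof:** The matrices $W_j(u)$ are uniformly positive definite. By the Arzelà–Ascoli theorem, $A_j$ is compact from $L_1$ to the continuous functions. Define

$$
(\mathcal We)_j(u)=W_j(u)\{e_j(u)-A_je(u)\}=p_j(u)E[q(0|X)T_jm_e(X)\mid Z_j=u].
$$

On $L_1$, this is an invertible operator plus a compact one. It therefore has finite-dimensional kernel and closed range. If $\mathcal We=0$, then $e$ has a continuous version and $E[q(0|X)m_e(X)^2]=0$. Thus the kernel is $\mathcal N$. The open mapping theorem gives $\|\Pi e\|_1\le C\|\mathcal We\|_1\le CE|m_e(X)|$, which is (a).

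For complex continuous tuples, put $\mathcal E(e)=E[q(0|X)|m_e(X)|^2]$. Then $\mathcal E(\Pi e)=\mathcal E(e)$ and

$$
\mathcal E(e)-\mathcal E(Q_je)=\int(e_j-A_je)^*W_j(e_j-A_je).
$$

Suppose that $\mathcal Te=ze$ with $|z|\ge1$. Then none of the $p$ updates decreases $\mathcal E$, so $Q_je=e$ for all $j$. Hence $\mathcal We=0$ and $ze=\Pi e=0$. The compact operator $\mathcal T$ on continuous tuples therefore has spectral radius less than one. It also maps $L_1$ boundedly into that space, which proves (b).

For (c), choose $\varrho\in(\varrho_1,1)$ and put $N(e)=\sum_{k\ge0}\varrho^{-k}\|\mathcal T^ke\|$. ∎

**Lemma A.2.** *(a) We have $\Psi_j(u,\theta;g)=\kappa_j(u)\Psi_j^0(u,\theta;g)+o(1)$, uniformly in $u$ and over uniformly bounded $\theta$ and $g$.*

*(b) We have $|\Psi_j(u,f_j(u);f)|\le C\omega_n$. If $\theta,\theta'$ are within $b$ of $f_j(u)$, and $g,g'$ are uniformly within $b$ of $f$, then*

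$$
\begin{aligned}
&\big|\Psi_j(u,\theta;g)-\Psi_j(u,\theta';g')-\kappa_j(u)W_j(u)\{\theta-\theta'-A_j(g-g')(u)\}\big|\\
&\qquad\le C(b+\omega_n+h)(|\theta-\theta'|+\|g-g'\|_\infty).
\end{aligned}
$$

*(c) The population cycle has a unique fixed point $\bar f$ in a fixed supremum-norm neighbourhood of $f$. The tuples in the cycle started at $\bar f$ satisfy $\|\bar f^j-f\|_\infty\le C\omega_n$, $0\le j\le p$.*

**Proof:** Consider

$$
\int T_j(x)\Big\{F\Big(\sum_\ell T_\ell(x)^\top\theta_\ell-m_f(x)\,\Big|\,x\Big)-\alpha\Big\}p_X(x)\,P^\circ(dx^\circ).
$$

This function is bounded, and it is uniformly continuous in $z$, uniformly over bounded $\theta_1,\ldots,\theta_p$. To obtain $\Psi_j$, put $\theta_j=\theta$ and $\theta_\ell=g_\ell(v_\ell)$ for $\ell\ne j$, and integrate against the kernels in $z$ and $v$. Replacing $z_j$ by $u$ and $z_\ell$ by $v_\ell$ in the displayed function costs $o(1)$. Part (a) follows because $\int L_\ell(v,z)\,dz$ is bounded and equals one outside a set of measure $O(h)$.

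The first claim of (b) follows from $|R_j|\le C\omega_n$. For the second, Assumption 3.2 gives

$$
F(R_j|X)-F(R_j'|X)=\{q(0|X)+O(b+\omega_n)\}(R_j-R_j')
$$

on the support of the kernels, where $R_j'=R_j(\theta',g',v)$. The leading term contributes

$$
\int K_j(u,z)\Big\{W_j(z)(\theta-\theta')+\sum_{\ell\ne j}\iint W_{j\ell}(z,z')L_\ell(v,z')(g_\ell-g_\ell')(v)\,dz'\,dv\Big\}dz .
$$

The Lipschitz conditions and the same property of $\int L_\ell(v,z')\,dz'$ now give (b).

For (c), let $\|g-f\|_\infty\le t$, with $t$ a small constant. By (b) and localization, the population criterion has minimizers, all within $C(\|g-f\|_\infty+\omega_n)$ of $f_j(u)$. They are zeros of $\Psi_j(u,\cdot;g)$, so (b) shows that there is only one. Denote the updated tuple by $U_jg$. Again by (b), for $g,g'$ in this neighbourhood,

$$
\|U_jg-U_jg'-Q_j(g-g')\|_\infty\le C(t+\omega_n+h)\|g-g'\|_\infty .
$$

Put $U=\Pi_nU_p\cdots U_1$. For small $t$, the map $U-\mathcal T$ has Lipschitz constant $Ct+o(1)$ on the neighbourhood, and $\|Uf-f\|_\infty\le C\omega_n$. Let $N$ be the norm obtained from the supremum norm in Lemma A.1(c). For sufficiently small $t$, $U$ is an $N$-contraction with constant $(1+\varrho)/2$. It maps $\{g:N(g-f)\le C'\omega_n\}$ into itself for large $C'$. Banach's fixed point theorem gives (c). ∎

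The next lemma is the main probabilistic step. It applies in two settings.

(I) The number $b>0$ is fixed, $\mathcal A$ is the whole sample space, and $\tilde g=f$.

(II) We have $b=Bb_n$ for a fixed $B\ge1$, and $\mathcal A=\{|\varepsilon|\le2C_Rb\}$. The tuple $\tilde g$ is $\mathcal F$-measurable, with $\|\tilde g-f\|_\infty\le b$ w.h.p.

Here $\mathcal F$ is generated by the indices and values of the observations outside $\mathcal A$. In setting (I) it is trivial.

**Lemma A.3.** *In either setting, the following hold.*

*(a) W.h.p., $|D_j(u,\theta;\tilde g)-S_j(u)|\le Cs_nb^{1/2}$ for all $u$ and all $|\theta-f_j(u)|\le b$.*

*(b) For every $\eta\in(0,1)$ there is $\lambda=\lambda(\eta)$, not depending on the setting or on $b$ or $B$, such that w.h.p., for all Borel tuples $g$ with $\|g-f\|_\infty\le b$,*

$$
\|\Gamma_j(\cdot\,;g,\tilde g)\|_{(\lambda)}\le\eta\big(\||g-\tilde g|\wedge1\|_{(\lambda)}+\delta_n\big). \tag{A.13}
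$$

**Proof:** In this proof, constants $C$ do not depend on $b$, $B$, $\eta$ or $\lambda$. How large $n$ must be may depend on them.

*A conditional Bernstein inequality.* Let $\pi=P(\mathcal A)$, and let $n_0$ be the number of observations in $\mathcal A$. We have $n\pi\ge cnh$. We work on the $\mathcal F$-measurable event where $\|\tilde g-f\|_\infty\le b$ and $|n_0-n\pi|\le(n\pi\log n)^{1/2}$. Its probability tends to one, and on it $n_0\le2n\pi$.

Given $\mathcal F$, the observations in $\mathcal A$ are i.i.d. with law $P_{\mathcal A}=P(\cdot\mid\mathcal A)$. Let $\phi$ be a function that is determined by $\mathcal F$ and vanishes outside $\mathcal A$. Then $(\mathbb P_n-P)\phi$ is a conditionally centred sum plus $(n_0/n-\pi)P_{\mathcal A}\phi$. The sum has conditional variance at most $2P\phi^2/n$. The second term has modulus at most $(P\phi^2\log n/n)^{1/2}$. Thus, for $x\ge\log n$, with conditional probability at least $1-2\exp(-x)$,

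$$
|(\mathbb P_n-P)\phi|\le C\Big(P|\phi|\,\frac{\|\phi\|_\infty x}{n}\Big)^{1/2}+C\frac{\|\phi\|_\infty x}{n}. \tag{A.14}
$$

For each cell $J_a$, choose a net of at most $n^C$ points inside $\{(u,\theta):u\in J_a,\ |\theta-f_j(u)|\le b\}$, such that every point of this set has a net point $(u',\theta')$ with

$$
|\theta-\theta'|\le1/n,\qquad\sup_z|K_j(u,z)-K_j(u',z)|\le1/n .
$$

For SBF this is possible because $K_j$ is $Ch^{-2}$-Lipschitz in $u$. For BF it is possible because there are at most $n$ bins.

*Proof of (a).* Let $\phi$ be a coordinate of $\psi_j(u,\theta;\tilde g)-K_j(u,Z_j)T_j\{\mathbf 1(\varepsilon\le0)-\alpha\}$. It vanishes outside $\mathcal A$, is bounded by $C/h$, and satisfies $P|\phi|\le Cb$. Moving to a net point changes it by at most $C/n+\chi$, where

$$
\chi=C\mathbf 1_{\mathcal A}K_j(u',Z_j)\int\mathbf 1(|\varepsilon-R_j(\theta',\tilde g,v)|\le C/n)\prod_{\ell\ne j}L_\ell(v_\ell,Z_\ell)\,dv_\ell .
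$$

We have $\|\chi\|_\infty\le C/h$ and $P\chi\le C/n$. Apply (A.14), with $x=C\log n$, to $\phi$ and $\chi$ at all net points. The resulting bound is $C(s_nb^{1/2}+s_n^2)\le Cs_nb^{1/2}$.

*Proof of (b): reduction to lattices.* Let $\eta_1\in(0,1)$ and $\lambda=10\gamma^{-1}\log(1/\eta_1)$. Given $g$, let $t$ be the smallest number of the form $2^k\delta_n$, $k\ge0$, with $t\ge\||g-\tilde g|\wedge1\|_{(\lambda)}$. There are $O(\log n)$ possible values of $t$.

Take a set $\mathcal S$ of $s$ cells, and put $\sigma=t(M/s)^{\lambda/\log n}\ge t$. For $a\in\mathcal S$, take $u_a\in J_a$, a vector $\theta_a$ within $b$ of $f_j(u_a)$, and a signed coordinate vector $o_a$. We shall show that w.h.p., simultaneously for all these choices,

$$
\Big|\frac1s\sum_{a\in\mathcal S}o_a^\top\{D_j(u_a,\theta_a;g)-D_j(u_a,\theta_a;\tilde g)\}\Big|\le C\eta_1\sigma . \tag{A.15}
$$

By the definition of the norm, this gives $\|\Gamma_j\|_{(\lambda)}\le C\eta_1t$. Since $t\le2\||g-\tilde g|\wedge1\|_{(\lambda)}+\delta_n$, a small enough $\eta_1$ then gives (A.13).

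For $\xi\in[0,\Delta)^{p-1}$, define the lattice and weights

$$
V_\xi=\prod_{\ell\ne j}\{(\xi_\ell+\Delta\mathbb Z)\cap[0,1]\},\qquad w(v,Z)=\prod_{\ell\ne j}\Delta L_\ell(v_\ell,Z_\ell).
$$

Then $\sum_{v\in V_\xi}w(v,Z)\le C$. The quantity inside the modulus in (A.15) is exactly the average over $\xi$ of $(\mathbb P_n-P)\phi_\xi$, where

$$
\phi_\xi=\frac1s\sum_{a\in\mathcal S}K_j(u_a,Z_j)\,o_a^\top T_j\sum_{v\in V_\xi}w(v,Z)\big\{\mathbf 1(\varepsilon\le R_j(\theta_a,g,v))-\mathbf 1(\varepsilon\le R_j(\theta_a,\tilde g,v))\big\}.
$$

For fixed $\xi$, only finitely many values of $g$ enter. This is why no regularity of $g$ is needed.

*Sparse approximation.* Fix $\xi$. Call a cell *large* if the supremum of $|g-\tilde g|\wedge1$ over it exceeds $\eta_1\sigma$. If there are $s'\ge1$ large cells, the definition of the norm gives $(s'/M)^{\lambda/\log n}\eta_1\sigma\le t$. Hence

$$
s'\le s\,\eta_1^{-\log n/\lambda}=s\,n^{\gamma/10}. \tag{A.16}
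$$

By (A.1), w.h.p. $|(\mathbb P_n-P)\phi_\xi|\le C$ for all choices. We may therefore assume that $\eta_1\sigma<1$. Then $|g-\tilde g|\le\eta_1\sigma$ outside the large cells.

Define $g'$ at the lattice points as follows. Outside the large cells, put $g'=\tilde g$. Inside them, let $g_\ell'(v_\ell)$ be a point nearest to $g_\ell(v_\ell)$ in a fixed $1/n$-net, of size at most $n^C$, of the ball of radius $b$ about $f_\ell(v_\ell)$. At the lattice points,

$$
|g'-g|\le\eta_1\sigma,\qquad|g'-f|\le b,\qquad|g'-\tilde g|\wedge1\le2\exp(\lambda)t . \tag{A.17}
$$

Here we used (A.2) and $\sigma\ge t\ge\delta_n\ge n^{-1/2}$.

Let $\phi'$ be $\phi_\xi$ with $g$ replaced by $g'$ and each $(u_a,\theta_a)$ replaced by its net point. Then $|\phi_\xi-\phi'|\le\chi'+C/n$, where

$$
\chi'=\frac{C\mathbf 1_{\mathcal A}}s\sum_{a\in\mathcal S}K_j(u_a',Z_j)\sum_{v\in V_\xi}w(v,Z)\sum_{g''\in\{g',\tilde g\}}\mathbf 1\big(|\varepsilon-R_j(\theta_a',g'',v)|\le C\eta_1\sigma\big).
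$$

Both $\phi'$ and $\chi'$ vanish outside $\mathcal A$. The points $u_a'$ lie in distinct cells, so $\sum_aK_j(u_a',z)\le C/h$. As the error density is bounded, (A.17) gives

$$
\|\phi'\|_\infty+\|\chi'\|_\infty\le\frac C{sh},\qquad P|\phi'|\le C\exp(\lambda)t,\qquad P\chi'\le C\eta_1\sigma . \tag{A.18}
$$

*Counting.* For fixed $\xi$, $s$ and $t$, the pair $(\phi',\chi')$ is specified by $\mathcal S$, the net points, the vectors $o_a$, the large cells, and the values of $g'$ in those cells. A cell contains at most $Ch/\Delta$ lattice points in each coordinate. By (A.16), the possible pairs belong to an $\mathcal F$-measurable family, satisfying (A.18), of size at most $\exp(x/2)$, where

$$
x=Csn^{\gamma/10}(h/\Delta)\log n .
$$

For both algorithms, Assumption 3.4 gives $h/\Delta\le n^{-\gamma/4}\max\{hn^{1/2},(nh)^{1/4}\}$. Since $hn^{1/2}s_n=(h\log n)^{1/2}$ and $(nh)^{1/4}s_n=(\log n)^{1/4}s_n^{1/2}$, we have $(h/\Delta)s_n^2\le n^{-\gamma/5}\delta_n$. Therefore

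$$
\frac{x}{nsh}\le Cn^{-\gamma/10}\delta_n\le Cn^{-\gamma/10}t .
$$

Apply (A.14) to every member of the family, and take a union bound over $s$ and $t$. With conditional probability at least $1-n^{-2}$, all pairs satisfy

$$
|(\mathbb P_n-P)\phi'|+|(\mathbb P_n-P)\chi'|\le C\exp(\lambda/2)n^{-\gamma/20}\sigma\le\eta_1\sigma .
$$

Call $\xi$ *good* if this holds. For good $\xi$ and all the original choices,

$$
|(\mathbb P_n-P)\phi_\xi|\le|(\mathbb P_n-P)\phi'|+|(\mathbb P_n-P)\chi'|+2P\chi'+C/n\le C\eta_1\sigma .
$$

The set of good $\xi$ does not depend on $g$ or on the other choices. By Fubini's theorem and Markov's inequality, its complement has relative measure at most $1/n$ w.h.p. The complement therefore contributes at most $C/n$ to the average over $\xi$. This proves (A.15). ∎

**Lemma A.4.** *There are constants $\eta,b_*,\varrho_*\in(0,1)$ and $C_*\ge1$ with the following property. Let $b\le b_*$ and $\varsigma\ge\delta_n$. Let $\tilde g^0,\ldots,\tilde g^p$ be uniformly within $b/2$ of $f$, with $\tilde g^j$ and $\tilde g^{j-1}$ differing only in component $j$. Suppose that:*

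*(i) $\|\Pi_n\tilde g^p-\tilde g^0\|_\infty\le\varsigma$;*

*(ii) $|\Psi_j(u,\tilde g_j^j(u);\tilde g^{j-1})+D_j(u,\theta;\tilde g^{j-1})|\le\varsigma$ for all $j$, $u$ and $|\theta-f_j(u)|\le b$;*

*(iii) for each $j$, (A.13) holds with $\tilde g=\tilde g^{j-1}$ and $\lambda=\lambda(\eta)$, for all $g$ with $\|g-f\|_\infty\le b$.*

*If a run satisfies $C_*(\|\hat f^{[k']}-\tilde g^0\|_\infty+\varsigma)\le b$ for some $k'$, then for all $k\ge0$,*

$$
\|\hat f^{[k'+k]}-\tilde g^0\|_\infty\le C_*\big(\varrho_*^k\|\hat f^{[k']}-\tilde g^0\|_\infty+\varsigma\big).
$$

**Proof:** The constants $C$ below do not depend on $\eta$ or $\lambda$. Put $b_*=\eta\exp(-\lambda)$, so that $b+\omega_n+h\le2b_*$ for large $n$. Consider update $j$ with input $g$. Put $e=g-\tilde g^{j-1}$ and $\theta_*=\tilde g_j^j(u)+A_je(u)$. If $|\theta-f_j(u)|\le b$ and $\|g-f\|_\infty\le b$, then Lemma A.2(b), (ii) and (A.2) give

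$$
|\hat\Psi_j(u,\theta;g)-\kappa_j(u)W_j(u)(\theta-\theta_*)|\le C\eta|\theta-\theta_*|+C\eta\|e\|_{(\lambda)}+\varsigma+\Gamma_j(u;g,\tilde g^{j-1}).
$$

For small $\eta$, localization puts every minimizer within

$$
C\{\eta\|e\|_{(\lambda)}+\varsigma+\Gamma_j(u;g,\tilde g^{j-1})\}
$$

of $\theta_*$. This requires that $\|g-f\|_\infty\le b$ and that the ball of this radius about $\theta_*$ lies within $b$ of $f_j(u)$. By (iii) and (A.2), both requirements hold if

$$
C\exp(\lambda)(\|e\|_{(\lambda)}+\varsigma)\le b . \tag{A.19}
$$

Under (A.19), condition (iii) shows that the updated tuple $g'$ satisfies

$$
\|g'-\tilde g^j-Q_je\|_{(\lambda)}\le C(\eta\|e\|_{(\lambda)}+\varsigma).
$$

By the first two inequalities of (A.2), the operators $Q_j$ and $\Pi_n$ are bounded in $\|\cdot\|_{(\lambda)}$ independently of $\lambda$, and $\Pi_n-\Pi$ has norm $o(1)$. Put $e^{[k]}=\hat f^{[k]}-\tilde g^0$. Composing the $p$ updates and using (i), we obtain

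$$
\|e^{[k+1]}-\mathcal Te^{[k]}\|_{(\lambda)}\le C_1(\eta\|e^{[k]}\|_{(\lambda)}+\varsigma),
$$

provided that $e^{[k]}$ satisfies (A.19) with a larger constant. Here $C_1$ does not depend on $\eta$ or $\lambda$.

Let $N$ be the norm obtained from $\|\cdot\|_{(\lambda)}$ in Lemma A.1(c). Its constants $C_0$ and $\varrho$ do not depend on $\lambda$ either. We can therefore fix $\eta$, and with it $\lambda$, so that $C_0C_1\eta\le(1-\varrho)/2$. With $\varrho_*=(1+\varrho)/2$,

$$
N(e^{[k+1]})\le\varrho_*N(e^{[k]})+C_0C_1\varsigma .
$$

If $C_*$ is large enough, induction shows that the proviso holds at every cycle from $k'$ onwards, and that

$$
N(e^{[k'+k]})\le\varrho_*^kN(e^{[k']})+\frac{C_0C_1\varsigma}{1-\varrho_*}.
$$

The assertion follows from (A.2). ∎
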